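# A SHORT PROOF OF THE N-STEP QUADRATIC CONVERGENCE OF THE CONJUGATE GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

The conjugate gradient method of Hestenes and Stiefel [1] minimizes a strongly convex quadratic function of $N$ variables in at most $N$ steps. Fletcher and Reeves [2] applied it to non-quadratic functions, and the variant considered here is due to Polak and Ribière [3] and Polyak [4]. The principal rate result of [4] (Theorem 3 there) concerns this variant with exact line searches and a restart every $N$ steps. For a strongly convex function with a bounded, Lipschitz second derivative, it states that $\|x^{kN}-x^*\|\le cq^{2^k}$, $q<1$, from any initial point. The central estimates are omitted in [4]; proofs of this and related results appeared in [5–9].

Below we give a short, self-contained proof under the same assumptions. One step of the method consists in applying an oblique projection and its adjoint, and the whole perturbation argument reduces to one Lipschitz estimate for that projection. Neither the step lengths nor the conjugation coefficients have to be estimated.

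## 1. Quadratic Functionals and Projections

Let $H$ be a real Hilbert space with scalar product $(x,y)$, and let $A$ be a self-adjoint operator with $mI\le A\le MI$, $m>0$. For a quadratic functional with second derivative $A$, the gradients $\tilde g^n$ and directions $\tilde p^n$ of the conjugate gradient method are given by $\tilde p^0=-\tilde g^0$ and

$$\tilde g^{n+1}=\tilde g^n+\tilde\alpha_nA\tilde p^n,\qquad \tilde p^{n+1}=-\tilde g^{n+1}+\tilde\beta_{n+1}\tilde p^n, \tag{1}$$

$$\tilde\alpha_n=-\frac{(\tilde g^n,\tilde p^n)}{(A\tilde p^n,\tilde p^n)},\qquad \tilde\beta_{n+1}=\frac{(A\tilde p^n,\tilde g^{n+1})}{(A\tilde p^n,\tilde p^n)}. \tag{2}$$

These coefficients make $(\tilde g^{n+1},\tilde p^n)=(A\tilde p^{n+1},\tilde p^n)=0$. In particular $(\tilde g^n,\tilde p^n)=-\|\tilde g^n\|^2$, so that $\tilde p^n\ne0$ and $\tilde\alpha_n>0$ as long as $\tilde g^n\neq0$. If $\tilde g^n=0$, then $\tilde p^n=0$, and we set all later vectors equal to zero.

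We need only the finite termination property [1]. Its usual proof is included for completeness.

**Lemma 1**

*If the span of $\tilde g^0, A\tilde g^0, A^2\tilde g^0,\dots$ has dimension at most $N$, in particular if $H=E^N$, then $\tilde g^N=0$.*

*Proof.* Suppose that $\tilde g^N\ne0$, so that none of $\tilde g^0,\dots,\tilde g^N$ vanishes. For $n\le N$, let $V_n$ be the span of $\tilde p^0,\dots,\tilde p^{n-1}$, with $V_0=\{0\}$. By (1), $V_n$ is also the span of $\tilde g^0,\dots,\tilde g^{n-1}$, and $AV_n\subset V_{n+1}$ for $n<N$.

We show by induction that $\tilde g^n$ and $A\tilde p^n$ are orthogonal to $V_n$. If this holds for $n$, then $\tilde g^{n+1}$ is orthogonal to $V_n$ and to $\tilde p^n$, hence to $V_{n+1}\supset AV_n$. Therefore $A\tilde p^{n+1}=-A\tilde g^{n+1}+\tilde\beta_{n+1}A\tilde p^n$ is orthogonal to $V_n$, and it is also orthogonal to $\tilde p^n$. This completes the induction. We have obtained $N+1$ non-zero orthogonal vectors $\tilde g^0,\dots,\tilde g^N$ in a space of dimension at most $N$, which is impossible.

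We now rewrite the method. For $(u,w)>0$, define the projection $Q=Q(u,w)$ and its adjoint by

$$Qv=v-\frac{(w,v)}{(u,w)}\,u,\qquad Q^*v=v-\frac{(u,v)}{(u,w)}\,w .$$

Multiplying $u$ or $w$ by a positive number does not change $Q$. Write $\tilde p^n=\|\tilde p^n\|\tilde u^n$ with $\|\tilde u^n\|=1$, where $\tilde u^n$ is any unit vector if $\tilde p^n=0$. Then (1) and (2) read

$$\tilde g^{n+1}=\tilde Q_n^*\tilde g^n,\qquad \tilde p^{n+1}=-\tilde Q_n\tilde g^{n+1},\qquad \tilde Q_n=Q(\tilde u^n,A\tilde u^n). \tag{3}$$

In this form the equations remain true after termination.

Call a pair $u,w$ *admissible* if $\|u\|=1$, $\|w\|\le M$ and $(u,w)\ge m$. The pair $\tilde u^n,A\tilde u^n$ is an example. Throughout the paper, $K=1+M/m$.

**Lemma 2**

*For admissible pairs $u,w$ and $\tilde u,\tilde w$,*

$$\|Q(u,w)\|\le K,\qquad \|Q(u,w)-Q(\tilde u,\tilde w)\|\le \frac Km\bigl(M\|u-\tilde u\|+\|w-\tilde w\|\bigr).$$

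*Proof.* We have $Q(u,w)=I-T/t$, where $Tv=(w,v)u$ and $t=(u,w)$. Since $\|T\|\le M$ and $t\ge m$, the first bound follows. Both $\|T-\tilde T\|$ and $|t-\tilde t|$ are at most $\eta=M\|u-\tilde u\|+\|w-\tilde w\|$. Hence

$$\Bigl\|\frac Tt-\frac{\tilde T}{\tilde t}\Bigr\|\le\frac{\|T-\tilde T\|}{t}+\frac{|t-\tilde t|\,\|\tilde T\|}{t\,\tilde t}\le\frac\eta m+\frac{M\eta}{m^2}=\frac{K\eta}m .$$

## 2. Non-quadratic Functionals

Let $f$ be a differentiable functional on $H$ which is strongly convex and has a Lipschitz gradient:

$$(f'(x)-f'(z),x-z)\ge m\|x-z\|^2,\qquad \|f'(x)-f'(z)\|\le M\|x-z\|. \tag{4}$$

It has a unique minimum point $x^*$. With $f^*=f(x^*)$, we have the familiar inequalities

$$m\|x-x^*\|\le\|f'(x)\|,\qquad \frac m2\|x-x^*\|^2\le f(x)-f^*\le\frac{\|f'(x)\|^2}{2m}. \tag{5}$$

Fix a set $R\ni0$ of restart instants and write $g^n=f'(x^n)$. The method of [3, 4] is

$$x^{n+1}=x^n+\alpha_np^n,\qquad f(x^n+\alpha_np^n)=\min_{\alpha\ge0}f(x^n+\alpha p^n), \tag{6}$$

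$$p^n=-g^n+\beta_np^{n-1},\qquad \beta_n=\begin{cases}\dfrac{(g^n,\,g^n-g^{n-1})}{\|g^{n-1}\|^2},&n\notin R,\\[2mm] 0,&n\in R.\end{cases} \tag{7}$$

If $g^n=0$, we put $x^j=x^*$ and $p^j=0$ for all $j\ge n$.

Earlier proofs of $N$-step quadratic convergence follow two routes. Polyak [4] and Cohen [5] run the method alongside the method for a quadratic model of $f$, and compare step lengths, coefficients, directions and points in turn. Stoer [8] gives general conditions under which termination on quadratics implies the rate, and these are verified for conjugate gradient methods in [9]. McCormick and Ritter [6] instead work directly with approximate conjugacy relations among the directions of a cycle; see also Lenard [7]. Several of these papers cover other choices of $\beta_n$ or inexact line searches, which we do not consider.

We keep the idea of a quadratic model from [4, 5]. The obstacle on this route is that the denominators in (2) may be arbitrarily small relative to $\|\tilde g^0\|^2$, and vanish if the model terminates early. We avoid it by showing that (6), (7) has exactly the form (3). Writing the direction as a matrix times the gradient is a known device [10, 11], and $Q$ is the familiar factor in the BFGS update. The simplification comes from updating the gradient by the adjoint of the same matrix, and then comparing projections instead of coefficients.

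**Lemma 3**

*Let (4) hold and let $g^n\ne0$. Then $(g^n,p^n)=-\|g^n\|^2$, $\alpha_n>0$, and the pair*

$$u^n=\frac{p^n}{\|p^n\|},\qquad w^n=\frac{g^{n+1}-g^n}{\|x^{n+1}-x^n\|}$$

*is admissible. With $Q_n=Q(u^n,w^n)$ we have*

$$g^{n+1}=Q_n^*g^n,\qquad\text{and}\qquad p^{n+1}=-Q_ng^{n+1}\quad\text{if } n+1\notin R. \tag{8}$$

*Consequently,*

$$\|g^n\|\le\|p^n\|\le K\|g^n\|,\qquad \|g^{n+1}\|\le K\|g^n\|. \tag{9}$$

*Proof.* The equality $(g^n,p^n)=-\|g^n\|^2$ holds for $n=0$. If it holds for $n$, then $p^n$ is a descent direction, so (6) gives $\alpha_n>0$ and $(g^{n+1},p^n)=0$. By (7) it then holds for $n+1$. Admissibility is (4) for the points $x^{n+1}$ and $x^n$.

Put $y=g^{n+1}-g^n$. Then $Q_n=Q(p^n,y)$ and $(p^n,y)=-(p^n,g^n)=\|g^n\|^2$. Hence

$$Q_n^*g^n=g^n+y,\qquad Q_ng^{n+1}=g^{n+1}-\frac{(y,g^{n+1})}{\|g^n\|^2}\,p^n,$$

which is (8). The first inequality in (9) follows from $(g^n,p^n)=-\|g^n\|^2$. The others follow from (8) and Lemma 2, together with $p^n=-g^n$ at a restart.

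Global convergence (Theorem 2 of [4]; see also [3]) now follows by the standard descent argument.

**Theorem 1**

*If (4) holds, then for every $x^0\in H$ and every choice of $R$, the points $x^n$ of method (6), (7) converge to $x^*$ at a geometric rate.*

*Proof.* By (4) and Lemma 3, for every $\alpha\ge0$,

$$f(x^{n+1})\le f(x^n+\alpha p^n)\le f(x^n)-\alpha\|g^n\|^2+\tfrac12MK^2\alpha^2\|g^n\|^2 .$$

Taking $\alpha=1/(MK^2)$ and using (5), we get $f(x^{n+1})-f^*\le\bigl(1-m/(MK^2)\bigr)(f(x^n)-f^*)$. It remains to apply (5) once more.

Suppose from now on that $f$ is twice differentiable and that, for some $L>0$ and all $x$,

$$\|f''(x)-A\|\le L\|x-x^*\|,\qquad A=f''(x^*). \tag{10}$$

The operator $A$ is self-adjoint, and $mI\le A\le MI$ by (4). The next theorem is the heart of the proof.

**Theorem 2**

*Let (4) and (10) hold, let $g^n$ be generated by (6), (7) with $R=\{0\}$, and let $\tilde g^n$ be generated by (1), (2) with $\tilde g^0=g^0$. Then, for every $n$,*

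$$\|g^n-\tilde g^n\|\le(11K^3)^n\,\frac L{m^2}\,\|g^0\|^2 .$$

*Proof.* Put

$$d_n=\max\{\|g^n-\tilde g^n\|,\ \|p^n-\tilde p^n\|\},\qquad \theta_n=\|Q_n-\tilde Q_n\|\,\|g^n\| .$$

If $g^n=0$, we take $Q_n=\tilde Q_n$, so that (8) and (9) still hold and $\theta_n=0$. Subtracting (3) from (8), and using $\|\tilde Q_n\|\le K$ and $\|g^{n+1}\|\le K\|g^n\|$, we find

$$\|g^{n+1}-\tilde g^{n+1}\|\le Kd_n+\theta_n,\qquad \|p^{n+1}-\tilde p^{n+1}\|\le K(Kd_n+\theta_n)+K\theta_n. \tag{11}$$

It remains to bound $\theta_n$ when $g^n\ne0$. Since $\|g^n\|\le\|p^n\|$ and $\tilde p^n=\|\tilde p^n\|\tilde u^n$,

$$\|g^n\|\,\|u^n-\tilde u^n\|\le\bigl\|p^n-\|p^n\|\tilde u^n\bigr\|\le\|p^n-\tilde p^n\|+\bigl|\,\|\tilde p^n\|-\|p^n\|\,\bigr|\le2d_n. \tag{12}$$

By (5) and (9), the segment from $x^n$ to $x^{n+1}$ lies within distance $K\|g^n\|/m$ of $x^*$. The mean value inequality for $f'(x)-Ax$ on this segment gives, by (10),

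$$\|w^n-Au^n\|\le LK\|g^n\|/m. \tag{13}$$

Now apply Lemma 2 to the pairs $u^n,w^n$ and $\tilde u^n,A\tilde u^n$. Since $\|w^n-A\tilde u^n\|\le\|w^n-Au^n\|+M\|u^n-\tilde u^n\|$, we obtain from (12) and (13)

$$\theta_n\le\frac Km\Bigl(4Md_n+\frac{LK}m\|g^n\|^2\Bigr)\le K^2\Bigl(4d_n+\frac L{m^2}\|g^n\|^2\Bigr).$$

Substitution in (11) yields

$$d_{n+1}\le 9K^3d_n+2K^3\frac L{m^2}\|g^n\|^2 .$$

Here $d_0=0$, and $\|g^n\|^2\le K^{2n}\|g^0\|^2\le(11K^3)^n\|g^0\|^2$ by (9). Induction gives $d_n\le(11K^3)^nLm^{-2}\|g^0\|^2$, as required.

The small denominators do no harm because of (12). A short direction $p^n$ may turn through a large angle under a small perturbation, but the projection that it determines is applied to a vector $g^n$ which is at least as short.

We can now prove Theorem 3 of [4].

**Theorem 3**

*Let $f$ be a twice differentiable, strongly convex function on $E^N$ whose second derivative is bounded and Lipschitz; more generally, let $f$ satisfy (4) and (10). Apply method (6), (7) with $R=\{0,N,2N,\dots\}$ from any $x^0$. Then, for all $k\ge0$,*

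$$\|f'(x^{(k+1)N})\|\le C\,\|f'(x^{kN})\|^2,\qquad C=(11K^3)^N\frac L{m^2}, \tag{14}$$

*and there are constants $c$ and $q<1$, depending on $f$ and $x^0$, such that*

$$\|x^{kN}-x^*\|\le c\,q^{2^k}.$$

*Proof.* The points $x^{kN},\dots,x^{(k+1)N}$ are the first $N+1$ points of the method started at $x^{kN}$ and run without further restarts. Apply Theorem 2 to that run with $n=N$. Since $\tilde g^N=0$ by Lemma 1, we obtain (14).

By Theorem 1 and (4), there is a $j$ with $C\|g^{jN}\|\le1/2$. For $k\ge j$, (14) then gives $C\|g^{kN}\|\le2^{-2^{k-j}}=q^{2^k}$, where $q=2^{-2^{-j}}<1$. By (5), $\|x^{kN}-x^*\|\le(mC)^{-1}q^{2^k}$ for these $k$. Enlarging the constant covers the finitely many $k<j$.

## 3. Remarks

1. By (4) and (5), estimate (14) implies $\|x^{(k+1)N}-x^*\|\le CM^2m^{-1}\|x^{kN}-x^*\|^2$ for every cycle, including those far from the minimum. We have made no attempt to obtain a good value of $C$.

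2. The dimension enters only through Lemma 1. Theorem 3 therefore holds, with the same proof, for a functional satisfying (4) and (10) in any Hilbert space, provided that the spectrum of $f''(x^*)$ consists of at most $N$ points. Indeed, $A$ is then annihilated by a non-zero polynomial of degree at most $N$.

3. Condition (10) is used only in (13). It requires Lipschitz behaviour of $f''$ only relative to the point $x^*$, a weakening already present in [7].
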